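# LEARNING ALGORITHMS FOR AVERAGE COST CONTROL OF COUNTABLE MARKOV CHAINS WITHOUT DRIFT OR MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove almost sure convergence of average cost Q-learning on a countable state space, in both its relative value iteration (RVI) form and its stochastic shortest path (SSP) form. The model need only have an accessible reference state and a near-monotone cost. If the cost tends to infinity with the state, the second condition just says that the optimal average cost is finite. No Lyapunov function, mixing rate, growth bound, or finite variance is assumed. The analysis rests on a deterministic inequality: with nonnegative costs and harmonic stepsizes, deleting a randomly chosen observation cannot raise the mean output of Q-learning. This gives a strong law of large numbers for Q-learning that holds for every countable total cost problem with nonnegative costs and finitely many actions. We also show that, without near-monotonicity, no algorithm can learn the optimal average cost, even if costs and mean return times are bounded.

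**Key words.** Q-learning, average cost control, countable state space, near-monotone cost, stochastic approximation, strong law of large numbers

**AMS subject classifications.** 93E20, 90C40, 62L20, 60F15

## 1. Introduction.

Q-learning solves a dynamic programming equation from sampled transitions. Its convergence for finite discounted problems is due to Watkins and Dayan [26] and Tsitsiklis [23]. Abounadi, Bertsekas, and Borkar [1] gave two algorithms for the average cost, one derived from RVI and the other from the SSP formulation of Bertsekas [3]. They analyzed both for finite chains and listed infinite state spaces as an open issue.

The finite theory has since grown considerably. It now covers more general offsets [24], weakly communicating models [25], and multichain models [27]. It also includes a complete asynchronous stability proof [28] and finite-time bounds [6], [11], [12].

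Results for infinite spaces require much more of the model. Kara and Yüksel [13] obtain near-optimality of quantized Q-learning under ergodicity and continuity conditions. For countable spaces, the learning and policy gradient methods of [2], [16], and [21] rely on Lyapunov drift or related stability conditions. The existence theory needs nothing of the kind. As Borkar showed [4] (see also [19]), it is enough that the cost be *near-monotone*, meaning that remote states cost more than the optimal average. In this generality even exact value iteration is delicate; see [5], [7].

We show that this hypothesis also suffices for learning. To see what is involved, consider a queue with a controlled single server, batch arrivals, and linear holding cost. If the server is fast enough, a finite second moment of the batch size makes the optimal cost finite. The value function grows at least quadratically, so the noise in Q-learning has infinite variance unless the fourth moment is finite too. Other policies may be transient, and an asynchronous algorithm always has infinitely many entries that it has never updated. The usual contraction and square-integrable martingale arguments are then unavailable.

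We replace them by an inequality for total cost Q-learning (Lemma 3.1). Its output on any list of observations dominates the average of its outputs on the lists obtained by deleting one observation. An inequality of this kind is known for sample average approximations in stochastic programming [15], [17], which are symmetric functions of the data. Q-learning is recursive and depends on the order of the data, but the inequality survives when the stepsize is $1/n$. It leads to a strong law with no assumption on the transition probabilities (Theorem 3.4).

The strong law controls the influence of remote states in the average cost algorithms, and convergence of both follows (Theorems 4.5 and 5.1). To our knowledge, the inequality and all three theorems are new. The restrictions fall on the implementation: stepsizes are harmonic, observations are i.i.d., and the offset in asynchronous RVI is projected onto an interval. The observations may come from a simulator or be extracted from a single recurrent trajectory.

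Section 2 states the assumptions and the algorithms. Section 3 proves the strong law. Sections 4 and 5 treat RVI and SSP Q-learning, respectively. Section 6 gives two counterexamples, and section 7 has concluding remarks. The Appendix supplies the dynamic programming facts that we use.

## 2. Average cost Q-learning algorithms.

### 2.1. Preliminaries.

The state space $S$ is countable and the action space $A$ is finite. We write $k=(i,a)$ for a state-action pair. A transition from $k$ to $j$ has probability $p(k,j)$ and cost $g(k,j)\in[0,\infty)$. Policies are nonanticipative and may be randomized. A stationary policy is a map $S\to A$.

For states $X_n$ and actions $Z_n$, put $g_n=g(X_n,Z_n,X_{n+1})$. Let $\beta$ be the infimum, over policies and initial states, of

$$\limsup_{n\to\infty}\frac1n\sum_{m<n}E[g_m].\tag{2.1}$$

Given a table $Q$, we write $V(j)=\min_aQ(j,a)$, and similarly $V^n$ for $Q^n$, and so on.

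ASSUMPTION 2.1. *There is a state $s$ that is reached with positive probability from every state under every stationary policy.*

ASSUMPTION 2.2. *There are a finite set $B\subset S$ and a real number $\bar K>\beta$ such that $g(i,a,j)\ge\bar K$ whenever $i\notin B$.*

Assumption 2.1 does not require recurrence. If $\inf_{a,j}g(i,a,j)\to\infty$ as $i\to\infty$, Assumption 2.2 is equivalent to $\beta<\infty$. We take $s\in B$, fix $K\in(\beta,\bar K)$, and let $\Gamma$ be the projection onto $[-K,K]$.

Put $S_0=\{s\}$ and $S_{m+1}=S_m\cup\{i:p(i,a,S_m)>0\text{ for all }a\}$. These sets exhaust $S$, since the complement of their union is closed under some stationary policy. For each $k=(i,a)$, choose a state $\sigma(k)$ with $p(k,\sigma(k))>0$, taking $\sigma(k)\in S_m$ when $i\in S_{m+1}\setminus S_m$.

From $B$, following $\sigma$ leads to $s$ in a bounded number of steps and with probability bounded away from zero, whatever the actions. Let $\tau=\min\{n\ge1:X_n=s\}$. Then there is a constant $N_B$ such that, for every policy and initial pair $k$,

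$$E_k\sum_{n<\tau}I\{X_n\in B\}\le N_B.\tag{2.2}$$

With $c=(\bar K-K)/(\bar K+K)$, we also have

$$c\,(g_n+K)-2K\,I\{X_n\in B\}\ \le\ g_n-\lambda\ \le\ g_n+K,\qquad|\lambda|\le K.\tag{2.3}$$

Hence the Q-factors

$$Q^*(k)=\inf E_k\sum_{n<\tau}(g_n-\beta)$$

are well defined and bounded below, the infimum being over policies. They may equal $+\infty$, and we let $F=\{k:Q^*(k)<\infty\}$. Fix a stationary policy $\pi$ that is greedy for $Q^*$, put $k^*=(s,\pi(s))$, and define

$$C(k)=E^\pi_k\sum_{n<\tau}(g_n+K),\qquad N(k)=E_k^\pi[\tau],$$

$$(T_\lambda Q)(k)=\sum_jp(k,j)\big(g(k,j)-\lambda+V(j)I\{j\ne s\}\big).$$

Under $E_k^\pi$, the first action is given by $k$ and the later ones by $\pi$. The following standard facts are proved in the Appendix.

LEMMA 2.3. (a) *Suppose that $|\lambda|\le K$, that $W$ is bounded below, and that $W\ge T_\lambda W$. Then a policy greedy for $W$ satisfies $E_k\sum_{n<\tau}(g_n-\lambda)\le W(k)$.*

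(b) *We have $V^*(s)=0$ and*

$$Q^*(k)=\sum_jp(k,j)\big(g(k,j)+V^*(j)\big)-\beta.$$

*Every stationary policy greedy for $Q^*$ has average cost $\beta$ from each state at which $V^*$ is finite.*

(c) *$C$ is finite exactly on $F$, and there $Q^*=C-(K+\beta)N$. There is a constant $c_1$ such that $C(k)\le c_1E_k\sum_{n<\tau}(g_n+K)$ for every $k$ and every policy.*

### 2.2. Observations and stepsizes.

The $n$th observation $D_n$ consists of a set $Y^n\subset S\times A$ and a successor state $\xi_k^n$ for each $k\in Y^n$. Let $\nu(n,k)=\sum_{l\le n}I\{k\in Y^l\}$.

ASSUMPTION 2.4. *The $D_n$ are i.i.d., with $\mu_k=P(k\in Y^n)>0$ and $P(\xi^n_k=j\mid k\in Y^n)=p(k,j)$. The stepsize $\gamma_n(k)$ is zero if $k\notin Y^n$. Otherwise it follows one of two rules.*

(L) *$Y^n$ is a cell of a fixed partition of $S\times A$, and $\gamma_n(k)=1/\nu(n,k)$.*

(G) *$Y^n$ is arbitrary, and $\gamma_n(k)=1/n$.*

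Case (L) includes the synchronous algorithm, which has one cell. It also includes the asynchronous algorithm that simulates one randomly drawn pair at each step.

*Remark.* Both cases can be realized on a single trajectory. For (L), draw a pair and wait for the trajectory to visit it. For (G), use a randomized stationary policy under which $s$ is recurrent and every pair can be visited from $s$. Let $Y^n$ be the set of pairs visited in the $n$th cycle from $s$ to $s$, and let $\xi_k^n$ be the successor seen at the first visit to $k$ in that cycle. This policy may be null recurrent and may have infinite cost.

### 2.3. RVI and SSP Q-learning.

Both algorithms start from $Q^0=0$ and $\lambda^0=0$. RVI Q-learning is

$$\begin{aligned}Q^n(k)&=Q^{n-1}(k)+\gamma_n(k)\big[g(k,\xi_k^n)+V^{n-1}(\xi^n_k)-\lambda^{n-1}-Q^{n-1}(k)\big],\\ \lambda^n&=\Gamma(V^n(s)).\end{aligned}\tag{2.4}$$

This is algorithm (2.7) of [1], with the offset $\min_aQ(s,a)$ projected onto $[-K,K]$. Corollary 4.6 removes the projection in the synchronous case.

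SSP Q-learning, algorithm (2.9) of [1], is

$$\begin{aligned}Q^n(k)&=Q^{n-1}(k)+\gamma_n(k)\big[g(k,\xi_k^n)+V^{n-1}(\xi^n_k)I\{\xi_k^n\ne s\}-\lambda^{n-1}-Q^{n-1}(k)\big],\\ \lambda^n&=\Gamma\big(\lambda^{n-1}+b(n)V^{n-1}(s)\big),\end{aligned}\tag{2.5}$$

where $b(n)>0$, $\sum_n b(n)=\infty$, and $nb(n)\to0$.

## 3. A strong law for Q-learning.

Only Assumption 2.4 is in force in this section. Fix numbers $\kappa(j)\in[0,1]$ and nonempty sets $A(j)\subset A$. Starting from $Q^0=0$, let

$$Q^n(k)=Q^{n-1}(k)+\gamma_n(k)\Big[g(k,\xi_k^n)+\kappa(\xi_k^n)\min_{a\in A(\xi_k^n)}Q^{n-1}(\xi_k^n,a)-Q^{n-1}(k)\Big].\tag{3.1}$$

This covers discounted costs, undiscounted total costs, and the evaluation of a fixed policy. Let $Q^\infty$ be the least solution in $[0,\infty]$ of

$$Q(k)=\sum_jp(k,j)\Big(g(k,j)+\kappa(j)\min_{a\in A(j)}Q(j,a)\Big),\tag{3.2}$$

with the convention $0\cdot\infty=0$. It is the optimal expected total cost (see the Appendix).

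### 3.1. Deleting an observation.

For a deterministic list $d=(d_1,\dots,d_n)$ of possible observations, let $Q[d]$ be the output of (3.1). Write $d\setminus m$ for the list with $d_m$ removed and the order of the others preserved. The stepsizes are recomputed for the shorter list.

LEMMA 3.1. *For every list $d$ of length $n\ge1$,*

$$\frac1n\sum_{m=1}^nQ[d\setminus m]\le Q[d]\quad\text{componentwise}.$$

*Proof.* Consider case (L). Fix $k$, and let $\mathcal I$ be the set of indices at which $k$ is updated. If $\mathcal I$ is empty, then $Q[d](k)=0$. Otherwise

$$Q[d](k)=\frac1{|\mathcal I|}\sum_{l\in\mathcal I}h_l,\qquad h_l=H_k\big(d_l,Q[d_1,\dots,d_{l-1}]\big).\tag{3.3}$$

Here $H_k(d_l,\cdot)$ is the target in (3.1), that is, the sum of the first two terms in the bracket. On nonnegative tables it is nonnegative, nondecreasing, and concave.

Case (G) has the same form with a single cell, if we set $H_k(d_l,Q)=Q(k)$ when $d_l$ does not sample $k$. It therefore suffices to treat (L) using only these three properties of $H_k$.

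Let $\mathcal J$ be the set of indices at which a given cell is updated. We prove by induction on $n$ that

$$\sum_{m\in\mathcal J}Q[d\setminus m]\le|\mathcal J|\,Q[d].\tag{3.4}$$

Summing over the cells then gives the lemma.

For $l\in\mathcal I$ and $m\ne l$, let $h_{l,m}$ be the target computed from $d_l$ when $d_m$ has been deleted. If $m>l$, then $h_{l,m}=h_l$. For $m<l$, apply the induction hypothesis to $(d_1,\dots,d_{l-1})$. By concavity and monotonicity, the average of $h_{l,m}$ over $m\in\mathcal J$ with $m<l$ is at most $h_l$. Thus

$$\sum_{m\in\mathcal J\setminus\{l\}}h_{l,m}\le|\mathcal J\setminus\{l\}|\,h_l.\tag{3.5}$$

The sets $\mathcal I$ and $\mathcal J$ are disjoint or equal. If they are disjoint, averaging (3.5) over $l\in\mathcal I$ gives (3.4) at $k$, the case of empty $\mathcal I$ being trivial. If they are equal and $|\mathcal J|\ge2$, then

$$\sum_{m\in\mathcal J}Q[d\setminus m](k)=\frac1{|\mathcal J|-1}\sum_{l\in\mathcal J}\ \sum_{m\in\mathcal J\setminus\{l\}}h_{l,m}\le\sum_{l\in\mathcal J}h_l=|\mathcal J|\,Q[d](k).$$

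If they are equal and $|\mathcal J|=1$, the left side of (3.4) vanishes at $k$. □

Fix $k$. For a set $J$ of indices, let $Q_J$ be the $k$th output on the ordered sublist $(D_l)_{l\in J}$. Let $J$ be a uniformly random $m$-element subset of $\{1,\dots,n\}$, independent of the data. It can be generated by successive uniform deletions, so Lemma 3.1 gives

$$E[Q_J\mid D_1,\dots,D_n]\le Q^n(k).\tag{3.6}$$

The variable $Q_J$ has the law of $Q^m(k)$. Disjoint sets of size $m$, chosen independently of the data, give independent copies.

LEMMA 3.2. *$Q^n(k)$ converges a.s. to a deterministic limit in $[0,\infty]$.*

*Proof.* Let $u_n=Ee^{-Q^n(k)}$ and $v_n=Ee^{-2Q^n(k)}$. By (3.6) and Jensen's inequality, $u_n$ decreases to a limit $u_\infty$.

Split $2m$ observations at random into halves $J$ and $J'$. The same two inequalities give

$$v_{2m}\le Ee^{-Q_J-Q_{J'}}=u_m^2.$$

Consequently,

$$\operatorname{Var}\big(e^{-Q^m(k)}\big)=v_m-u_m^2\le v_m-v_{2m}.$$

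For each integer $q\ge1$, these variances are summable along $m=q2^r$, $r\ge0$. Hence, a.s., $Q^m(k)\to z:=-\log u_\infty$ along each such sequence.

We fill the gaps by monotonicity, as in Etemadi's proof of the strong law [9]. By (3.3), $\nu(n,k)Q^n(k)$ is nondecreasing in case (L), and $nQ^n(k)$ is nondecreasing in case (G). Also $\nu(n,k)/n\to\mu_k>0$.

Fix $q_0$. Every large $n$ lies between $q2^r$ and $(q+1)2^r$ for some $r$ and some $q\in[q_0,2q_0)$. All limit points of $Q^n(k)$ therefore lie between $zq_0/(q_0+1)$ and $z(q_0+1)/q_0$. Let $q_0\to\infty$. □

### 3.2. Identification of the limit.

For an array $y^l(j)$, define

$$\langle y\rangle^n_k=\sum_{l=1}^nw_{n,l}\,y^{l-1}(\xi_k^l),\qquad w_{n,l}=\gamma_l(k)\prod_{m=l+1}^n(1-\gamma_m(k)),$$

omitting terms with $k\notin Y^l$. The weights are nonnegative and their sum is at most one. Each of our recursions can be written as $Q^n(k)=\langle y\rangle_k^n$, where $y^l(j)$ is the target computed from the $l$th iterate for successor $j$.

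We pass to limits in logarithmic time. Given $n_r\to\infty$ and numbers $x_r^n$, $n\le n_r$, define the *lower limit*

$$\underline x(t)=\inf\Big\{\liminf_{r}x_r^{m_r}:\ m_r\le n_r,\ \log(m_r/n_r)\to t\Big\},\qquad t\le0.$$

This function is lower semicontinuous. Put $\rho_k=1$ in case (L) and $\rho_k=\mu_k$ in case (G).

LEMMA 3.3. *Outside one null set, the following holds for all $k$ and all choices of $n_r$, $x$, and $y$. If $y_r^l(j)$ is uniformly bounded below and $x_r^n\ge\langle y_r\rangle_k^n$ for $n\le n_r$, then*

$$\underline x(t)\ge\int_0^\infty\rho_ke^{-\rho_ku}\sum_jp(k,j)\,\underline y(t-u,j)\,du.$$

*Proof.* Put $\chi_l=I\{k\in Y^l\}$ and fix $\theta\in(0,1)$. In case (L), $w_{n,l}=(1+o(1))\chi_l/(\mu_kn)$. In case (G), the series $\sum_l(\chi_l-\mu_k)/l$ converges a.s., so

$$w_{n,l}=(1+o(1))\,\chi_l\,n^{-1}(l/n)^{\mu_k-1}$$

uniformly for $\theta n\le l\le n$. In both cases, the ordinary strong law for $\chi_lI\{\xi_k^l=j\}$ gives

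$$\sum_{\theta n<l\le n}w_{n,l}I\{\xi_k^l=j\}\to(1-\theta^{\rho_k})\,p(k,j).$$

Thus the measures placing mass $w_{n,l}$ at $(\log(n/l),\xi_k^l)$ converge weakly, a.s., to the product of the exponential law of rate $\rho_k$ and $p(k,\cdot)$.

On this event, take any sequence $m_r$ allowed in the definition of $\underline x(t)$. Normalize the measures at $n=m_r$, represent them by a.s. convergent random variables using Skorokhod's theorem, and apply Fatou's lemma (cf. [20]). □

THEOREM 3.4. *Under Assumption 2.4 alone, the iterates (3.1) satisfy the following for every $k$.*

(i) *$Q^n(k)\to Q^\infty(k)$ a.s., whether the limit is finite or infinite.*

(ii) *$EQ^n(k)$ increases to $Q^\infty(k)$.*

(iii) *For each $x<Q^\infty(k)$, the probability $P(Q^n(k)\le x)$ decays exponentially in $n$.*

*Proof.* Let $z$ be the table of limits given by Lemma 3.2. By Lemma 3.3, it satisfies (3.2) with "$\ge$" in place of "$=$". Hence $z\ge Q^\infty$.

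Conversely, $EQ^n\le Q^\infty$ by induction. In case (G), this follows from the independence of $D_n$ and $Q^{n-1}$, the inequality $E\min\le\min E$, and (3.2). In case (L), use the same argument conditionally on the whole sequence of cells. This conditioning fixes the stepsizes, preserves independence between observations, and leaves $\xi_k^n$ with law $p(k,\cdot)$.

Fatou's lemma now gives $z\le\liminf_n EQ^n\le Q^\infty$, which proves (i). Since $EQ^n$ is nondecreasing by (3.6), it also proves (ii).

For (iii), choose $m$ with $EQ^m(k)>x$. Then choose $\theta>0$ so small that $\alpha:=e^{\theta x}Ee^{-\theta Q^m(k)}<1$. Draw $q=\lfloor n/m\rfloor$ disjoint subsets of size $m$ at random. By (3.6) and Jensen's inequality,

$$Ee^{-\theta qQ^n(k)}\le\big(Ee^{-\theta Q^m(k)}\big)^q.$$

Markov's inequality gives $P(Q^n(k)\le x)\le\alpha^q$. □

## 4. Convergence of RVI Q-learning.

Assumptions 2.1, 2.2, and 2.4 hold in this section and the next. Algorithm (2.4) is considered only in case (L).

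### 4.1. ODE analysis.

We study solutions of the limiting ODE that are defined on the entire past. For $L>0$, let $\mathcal L$ be the set of functions $Q(t,k)$, $t\le0$, that equal $+\infty$ off $F$ and, for $k\in F$, are continuous and satisfy $-L\le Q(t,k)\le C(k)+L$ and

$$Q(t,k)=\int_0^\infty e^{-u}\sum_jp(k,j)\big[g(k,j)-\lambda(t-u)+V(t-u,j)\big]\,du,\tag{4.1}$$

where $\lambda(t)=\Gamma(V(t,s))$.

The bracket is dominated in absolute value by $g(k,j)+K+C(j,\pi(j))+L$, which is integrable under $p(k,\cdot)$. Hence $Q(\cdot,k)$ is Lipschitz, uniformly over $\mathcal L$. By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal L$ is compact under locally uniform convergence of each component. It is also invariant under the shifts $Q(\cdot)\mapsto Q(\cdot-h)$, $h\ge0$.

Following the idea of [1, Lemma 3.3], we add back the accumulated offset. Set

$$R(t)=\int_0^t(\lambda(u)-\beta)\,du,\qquad\varphi(t)=V(t,s)+R(t).$$

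Let $0=U_0<U_1<\cdots$ be the epochs of a unit-rate Poisson process, independent of the transition noise. We allow $Z_n$ to depend on $U_1,\dots,U_n$, which is a form of randomization. The *greedy policy at $t$* chooses $Z_n$ to minimize $Q(t-U_n,X_n,\cdot)$.

LEMMA 4.1. *Let $Q\in\mathcal L$, $k\in F$, and $t\le0$. Every policy with $E_k\sum_{n<\tau}(g_n+K)<\infty$ satisfies*

$$Q(t,k)+R(t)\le E_k\Big[\sum_{n<\tau}(g_n-\beta)+\varphi(t-U_\tau)\Big].\tag{4.2}$$

*The greedy policy at $t$ is such a policy and gives equality.*

*Proof.* By Lemma 2.3(c), such a policy uses only pairs in $F$ before $\tau$. By (4.1), so does the greedy policy. Iterating (4.1) gives

$$Q(t,k)\le E_k\Big[\sum_{n<\tau\wedge m}\big(g_n-\lambda(t-U_{n+1})\big)+V(t-U_{\tau\wedge m},X_{\tau\wedge m})\Big],$$

with equality for the greedy policy. Since $V\ge-L$, this equality and (2.2)–(2.3) show that the greedy policy has $E_k\sum_{n<\tau}(g_n+K)<\infty$.

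For any policy with this property, $E_k\tau<\infty$, and Lemma 2.3(c) gives

$$E_k\big[|V(t-U_m,X_m)|\,I\{\tau>m\}\big]\le c_1E_k\sum_{m\le n<\tau}(g_n+K)+L\,P(\tau>m)\to0.$$

We may therefore replace $\tau\wedge m$ by $\tau$.

Finally, $E[\lambda(t'-U_1)-\beta]=R(t')-ER(t'-U_1)$ for every $t'\le0$. Apply this conditionally at $t'=t-U_n$ and sum over $n<\tau$. The sum converges absolutely, and we obtain

$$E_k\sum_{n<\tau}\big(\lambda(t-U_{n+1})-\beta\big)=R(t)-E_kR(t-U_\tau).$$

Both assertions follow. □

The next proof adapts the extremal argument used for the renewal theorem in [8].

THEOREM 4.2. *Every $Q\in\mathcal L$ is identically equal to $Q^*+\beta$.*

*Proof.* Under any policy started at $s$, the variable $U_\tau$ falls in each open interval of $(0,\infty)$ with positive probability. Indeed, this happens if $U_1$ lies well inside the interval, the next few increments are small, and the chain follows $\sigma$.

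Let $U(t)$ denote $U_\tau$ under the greedy policy at $t$, started from $s$ with a greedy action. Since $V^*(s)=0$, the equality in Lemma 4.1 gives

$$\varphi(t)\ge E\varphi(t-U(t)).\tag{4.3}$$

Fix $h>0$ and put $\delta(t)=\varphi(t)-\varphi(t-h)$. Apply (4.2) at $t-h$ with the same initial action and the same policy, and subtract it from the equality at $t$. The costs cancel, leaving

$$\delta(t)\ge E\delta(t-U(t)).\tag{4.4}$$

The number $\delta(0)$ depends continuously on $Q\in\mathcal L$. Choose a trajectory that minimizes it, and call the minimum $\eta$. By shift invariance, $\delta(t)\ge\eta$ for every trajectory and every $t$. For the chosen trajectory, (4.4) at $t=0$, continuity, and the first paragraph force $\delta\equiv\eta$.

If $\eta<0$, then $\varphi(t)\to\infty$ as $t\to-\infty$. In that case $\varphi$ has a leftmost minimizer, at which (4.3) fails. Hence $\eta\ge0$. As $h$ was arbitrary, $\varphi$ is nondecreasing for every trajectory in $\mathcal L$.

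Now apply (4.2) with $k=k^*$ and the policy $\pi$. This gives $\varphi(t)\le E\varphi(t-U_\tau)$. Since $\varphi$ is nondecreasing, it must be constant.

Therefore $v=V(\cdot,s)$ solves $\dot v=\beta-\Gamma(v)$. Because $|\beta|<K$, the only solution that is bounded on $(-\infty,0]$ is $v\equiv\beta$. Thus $R\equiv0$ and $\varphi\equiv\beta$. Lemma 4.1 gives $Q\le Q^*+\beta$ when applied to $\pi$, and $Q\ge Q^*+\beta$ when applied to the greedy policy. □

### 4.2. Boundedness and convergence.

Both algorithms have the form $Q^n(k)=\langle y\rangle_k^n$, with

$$y^l(j)=g(k,j)-\lambda^l+V^l(j)I\{j\ne s\}+z^lI\{j=s\}.$$

Here $z^l=V^l(s)$ for RVI and $z^l=0$ for SSP.

Let $C^n$ be the iterates (3.1) on the same observations, with cost $g+K$, $\kappa(j)=I\{j\ne s\}$, and $A(j)=\{\pi(j)\}$. By Theorem 3.4,

$$C^n(k)\to C(k)\quad\text{a.s., for all }k.\tag{4.5}$$

From now on we fix a sample path on which (4.5) and Lemma 3.3 hold and $\nu(n,k)/n\to\mu_k$ for all $k$.

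Suppose that $M\ge\max(0,z^0,\dots,z^{n-1})$, and put $\Delta^l=C^l+M-Q^l$. Since $V^l(j)\le Q^l(j,\pi(j))$, induction gives

$$\Delta^n(k)\ge\Big\langle\lambda^l+K+\Delta^l(j,\pi(j))I\{j\ne s\}+(M-z^l)I\{j=s\}\Big\rangle_k^n\ge0.\tag{4.6}$$

LEMMA 4.3. *For both algorithms, $\inf_{n,k}Q^n(k)>-\infty$.*

*Proof.* Let $m_n\le0$ be the minimum of $Q^l(k)$ over $l\le n$ and $k\in B\times A$. Outside $B$ we have $g-\lambda^l\ge0$. By induction, $Q^l(k)\ge m_n$ for all $k$ and all $l\le n$.

Suppose that $m_n\to-\infty$. Since $B\times A$ is finite, there are $k_0$ and $n_r\to\infty$ with $Q^{n_r}(k_0)=m_{n_r}$. For $n\le n_r$, put $x_r^n=Q^n-m_{n_r}\ge0$. Then

$$x^n_r(k)\ge\langle y-m_{n_r}\rangle_k^n,\qquad y-m_{n_r}\ge-K,\qquad\underline x(0,k_0)=0.$$

If $\underline x(t,k)<\infty$, Lemma 3.3 shows that the lower limit of $y(\sigma(k))-m_{n_r}$ is finite at almost every $t'<t$. When $\sigma(k)\ne s$, this implies $\underline x(t',\sigma(k),a)<\infty$ for some $a$. Following $\sigma$ from $k_0$ with short time steps, we find $t\in(-1/2,0)$ at which the lower limit of $z^n-m_{n_r}$ is finite. For SSP this is already a contradiction, because $z^n=0$.

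For RVI, pass to a subsequence on which $x_r^{n'_r}(s,a)$ is bounded, for some $a$ and some $n_r'$ with $\log(n_r'/n_r)\to t$. In case (L), the quantity $\nu(n,k)(x_r^n(k)+K)$ is a partial sum of nonnegative terms, so it is nondecreasing in $n$. Hence, for each $\theta>0$, $x_r^n(s,a)$ is bounded on $\theta n_r\le n\le n_r'$, uniformly in $r$. On this range $V^n(s)\to-\infty$, so $\lambda^n=-K$ for large $r$.

The lower limit of $y-m_{n_r}$ is thus at least $K$ before time $t$ and at least $-K$ afterward. Lemma 3.3 gives

$$0=\underline x(0,k_0)\ge Ke^t-K(1-e^t)>0,$$

a contradiction. □

LEMMA 4.4. *For both algorithms, $\sup_nV^n(s)<\infty$.*

*Proof.* For SSP, take $M=0$ in (4.6) and use (4.5) at $k^*$.

For RVI, suppose that $M_r=V^{n_r}(s)=\max_{l\le n_r}V^l(s)\to\infty$. Define $\Delta_r$ using $M=M_r$. Then $\Delta_r^{n_r}(k^*)\le C^{n_r}(k^*)$, so along any subsequence,

$$\underline\Delta(0,k^*)\le C(k^*)=(K+\beta)N(k^*).\tag{4.7}$$

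Let $\underline\zeta$ be the lower limit of $M_r-V^n(s)$. Apply Lemma 3.3 to (4.6) and iterate. All terms are nonnegative, so

$$\underline\Delta(0,k^*)\ge E^\pi_{k^*}\Big[\sum_{n=1}^\tau\big(\underline\lambda(-U_n)+K\big)+\underline\zeta(-U_\tau)\Big].\tag{4.8}$$

Suppose first that, for each $\theta\in(0,1)$ and all large $r$, we have $V^n(s)>K$ on $[\theta n_r,n_r]$. Then $\underline\lambda\equiv K$, and the right side of (4.8) is at least $2KN(k^*)$. This contradicts (4.7).

Otherwise there are $\theta$ and a subsequence along which $V^n(s)\le K$ somewhere in $[\theta n_r,n_r]$. By Lemma 4.3 the targets are bounded below. The monotonicity argument in that lemma therefore bounds $V^n(s)$ above on $[\theta'n_r,\theta n_r]$, for each $\theta'\in(0,\theta)$. Along this subsequence, $\underline\zeta(t)=\infty$ for $t<\log\theta$. The right side of (4.8) is then infinite, again contradicting (4.7). □

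THEOREM 4.5. *Under Assumptions 2.1, 2.2, and 2.4(L), RVI Q-learning (2.4) satisfies, a.s.,*

$$\lambda^n\to\beta,\qquad Q^n(k)\to Q^*(k)+\beta\quad\text{for every }k.$$

*Proof.* By Lemmas 4.3 and 4.4 and by (4.6), there is a finite $L$, depending on the sample path, such that

$$|V^n(s)|\le L,\qquad-L\le Q^n\le C^n+L.$$

First let $k\notin F$. By Lemma 3.3, the table $W=\liminf_nQ^n+L$ satisfies $W\ge T_KW$. Lemma 2.3(a), (c) and (2.2)–(2.3) then give $W(k)=\infty$, as required.

Now let $k\in F$, and let $\tilde y$ be the target of $C^n(k)$. We have

$$-L-K\le y^l(j)\le\tilde y^l(j)+L.\tag{4.9}$$

Over any interval of indices, the increment of $\nu(n,k)Q^n(k)$ therefore lies between the increments of $-(L+K)\nu(n,k)$ and of $\nu(n,k)(C^n(k)+L)$. Both $\nu(n,k)/n$ and $C^n(k)$ have finite limits, and the first limit is positive. Hence, for any $n_r\to\infty$, the functions

$$t\mapsto Q^{\lfloor n_re^t\rfloor}(k)$$

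are asymptotically equicontinuous on compact subsets of $(-\infty,0]$. Along a subsequence, they converge locally uniformly to continuous functions $Q(t,k)$ for all $k\in F$.

Lemma 3.3 applied to $Q^n(k)$ gives "$\ge$" in (4.1). Apply it also to

$$C^n(k)+L-Q^n(k)\ge\langle\tilde y+L-y\rangle_k^n,$$

where the array is nonnegative by (4.9). Since

$$C(k)=\sum_jp(k,j)\big[g(k,j)+K+C(j,\pi(j))I\{j\ne s\}\big]<\infty,$$

this gives "$\le$" in (4.1).

Thus $Q\in\mathcal L$, and $Q(0,\cdot)=Q^*+\beta$ by Theorem 4.2. The sequence $n_r$ was arbitrary, so $Q^n\to Q^*+\beta$. In particular, $V^n(s)\to\beta$. □

In the synchronous case the algorithm of [1] needs no modification, and neither $K$ nor $s$ need be known. Suppose that $f(Q+x)=f(Q)+x$ for scalars $x$. Suppose also that $f$ is either a continuous function of finitely many components in $F$, or $f(Q)=V(i_0)$ with $V^*(i_0)<\infty$.

COROLLARY 4.6. *Let $\tilde Q^n$ be the synchronous iterates (2.4) with $\lambda^n$ replaced by $f(\tilde Q^n)$. Then, a.s., $f(\tilde Q^n)\to\beta$ and $\tilde Q^n\to Q^*+\beta-f(Q^*)$ componentwise.*

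*Proof.* Run (2.4) on the same observations. By induction, $\tilde Q^n=Q^n+x_n$, where $x_0=0$ and

$$x_n=x_{n-1}+\tfrac1n\big(\lambda^{n-1}-f(Q^{n-1})-x_{n-1}\big).$$

Thus $x_n$ is the running average of a sequence that converges to $-f(Q^*)$. □

## 5. Convergence of SSP Q-learning.

Here $\lambda^n$ is asymptotically constant on bounded intervals of logarithmic time. The rates $\rho_k$ therefore need not be equal, and both stepsize rules are allowed.

THEOREM 5.1. *Under Assumptions 2.1, 2.2, and 2.4, SSP Q-learning (2.5) satisfies, a.s.,*

$$\lambda^n\to\beta,\qquad Q^n(k)\to Q^*(k)\quad\text{for every }k.$$

*Proof.* By Lemmas 4.3 and 4.4, $V^n(s)$ is bounded. Take any subsequence with $\lambda^{n_r}\to\lambda$. Since $nb(n)\to0$, we have $\lambda^n\to\lambda$ uniformly on $[\theta n_r,n_r]$ for each $\theta>0$.

Put $W(k)=\inf_{t\le0}\underline Q(t,k)$. This table is bounded below, and Lemma 3.3 gives $W\ge T_\lambda W$. By Lemma 2.3(a) and $\tau\ge1$,

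$$\liminf_rQ^{n_r}(k)\ge Q^*(k)+\beta-\lambda\qquad\text{if }\lambda\le\beta.\tag{5.1}$$

Next take $M=0$ in (4.6), and put $W'(k)=\inf_{t\le0}\underline\Delta(t,k)\ge0$. Lemma 3.3 gives

$$W'(k)\ge\lambda+K+\sum_{j\ne s}p(k,j)W'(j,\pi(j)).$$

Iteration yields $W'\ge(\lambda+K)N$ on $F$. By (4.5) and Lemma 2.3(c),

$$\limsup_rQ^{n_r}(k)\le Q^*(k)-(\lambda-\beta)N(k),\qquad k\in F.\tag{5.2}$$

Fix $\epsilon>0$. The subsequence was arbitrary, $V^*(s)=0$, and $N\ge1$. Hence (5.1) and (5.2) imply that, for all large $n$,

$$\lambda^n\le\beta-\epsilon\ \Rightarrow\ V^n(s)\ge\epsilon/2,\qquad\lambda^n\ge\beta+\epsilon\ \Rightarrow\ V^n(s)\le-\epsilon/2.$$

We have $\sum_nb(n)=\infty$ and $|\beta|<K$, and the increments of $\lambda^n$ tend to zero. It follows that $\lambda^n$ eventually stays within $2\epsilon$ of $\beta$. Thus $\lambda^n\to\beta$, and (5.1)–(5.2) with $\lambda=\beta$ complete the proof. □

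*Remark.* For either algorithm, fix a state $i$ with $V^*(i)<\infty$. After a finite random time, every action greedy for $Q^n$ at $i$ is greedy for $Q^*$. By Lemma 2.3(b), every pointwise limit of greedy policies is optimal from all such states.

## 6. Two counterexamples.

We first show that Assumption 2.2 cannot be exchanged for boundedness of costs and mean return times. The construction uses a ladder in the spirit of Fisher and Ross [10]. The use of Baire's theorem to rule out consistent estimators goes back to Le Cam and Schwartz [14].

PROPOSITION 6.1. *There is a family of models satisfying Assumption 2.1, with costs in $\{0,1,2\}$ and $E_s\tau\le4$ under every policy, that has the following property. No sequence of estimators, each based on finitely many adaptively chosen simulator calls, converges in probability to $\beta$ on the whole family.*

*Proof.* The states are rungs $s=0,1,2,\dots$, each of cost $1$, and corridor states $(x,l)$ of cost $x$, where $x\in\{0,2\}$ and $l\ge1$. From $(x,l)$ the chain moves to $(x,l-1)$, with $(x,0)$ identified with $s$. At rung $m$ there are two actions.

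- *Climb* leads to $m+1$ or to $s$, with equal probabilities.
- *Leave* leads to $(0,2^m)$ with probability $1-\theta_m$, and to $(2,2^m/\theta_m)$ with probability $\theta_m$.

The parameter $\theta=(\theta_m)$ ranges over the compact metric space $\{0,\frac12,\frac13,\dots\}^{\mathbb N}$.

If a policy leaves at rung $m$ during a cycle with probability $q_m$, then $\sum_m2^mq_m\le1$. The mean time spent on rungs is at most $2$. Therefore $E_s\tau\le2+2\sum_m2^mq_m\le4$.

Suppose that some $\theta_m=0$. The policy that climbs to $m$ and leaves has $E_s\sum_{n<\tau}(g_n-1)=-1$ and $E_s\tau\le3$. Hence $\beta\le2/3$.

Suppose instead that all $\theta_m$ are positive and all but finitely many equal $1/2$. After any departure, the expected sum of $g_n-1$ over the corridor is nonnegative. When $\theta_m=1/2$, this remains true if the corridor is cut off at any fixed time. The other corridors have bounded length. Thus the expected cost of $n$ steps is at least $n-O(1)$ under every policy, and $\beta=1$.

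Both sets of parameters are dense, so $\beta$ is nowhere continuous in $\theta$.

Now clip the estimators to $[0,2]$. Each $p(k,j)$ is continuous in $\theta$, and so is the probability of each finite transcript of simulator calls. By Scheffé's lemma, the mean of each estimator is continuous in $\theta$. Consistency would make $\beta$ a pointwise limit of continuous functions, which by Baire's theorem has a point of continuity. □

On finite discounted problems, Q-learning converges under any nonanticipative schedule that updates each pair infinitely often [23]. Theorem 3.4 does not extend to all such schedules.

PROPOSITION 6.2. *There is a two-stage problem of finite expected cost for which (3.1), with stepsizes $1/\nu(n,k)$, has an a.s. unbounded component under a nonanticipative schedule that updates every pair infinitely often.*

*Proof.* There is one action, and $\kappa\equiv1$. With probability $2^{-r}$, $r\ge1$, a root $o$ moves at no cost to a uniformly chosen member of a finite set $G_r$. These sets are disjoint. Each member of $G_r$ moves to one of two cost-free absorbing states. The move costs $1/q_r$ with probability $q_r=e^{-4^r}$, and costs nothing otherwise. Thus $Q^\infty(o)=1$.

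In round $r$, update each member of $G_r$ until its first costly transition. Its entry is then $1/(q_rH)$, where $H$ is geometric with parameter $q_r$. The mean of this entry is $\log(1/q_r)/(1-q_r)\ge4^r$. Choose $G_r$ so large that the average entry over $G_r$ exceeds $4^r/2$ with probability at least $1-2^{-r}$.

When this happens, update $o$ until $Q(o)>2^{r-2}$. This takes finitely many steps, since the targets are conditionally i.i.d. with mean at least $2^{r-1}$. End the round by updating once each of $o$, the absorbing states, and the members of $G_1,\dots,G_r$. By the Borel–Cantelli lemma, $\limsup_nQ^n(o)=\infty$ a.s. □

## 7. Conclusions.

For near-monotone costs, the hypotheses that yield an optimal stationary policy also yield convergence of RVI and SSP Q-learning. The deletion inequality supplies the almost sure control that drift and variance conditions would ordinarily provide. Three questions remain.

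(i) Lemma 3.1 uses the exact form of the harmonic stepsize. We do not know whether Theorem 3.4 holds for other stepsizes of order $1/n$, or for every deterministic schedule that updates each pair infinitely often.

(ii) Our convergence is componentwise. It does not imply that the greedy policy at a finite time is stable, since that policy is uninformed at remote states. It would be useful to know when a known stable policy can be used at those states without loss in the limit.

(iii) Lemmas 3.1 and 3.2 use only nonnegativity, monotonicity, and concavity of the targets. They may therefore be useful for kernel methods on uncountable spaces, where the arguments of section 4 would have to be replaced.

## Appendix.

We use two results from the literature. The first concerns nonnegative costs and finite action sets [22]. Value iteration for (3.2), started from zero, increases to the optimal expected total cost. This limit solves (3.2) and lies below every nonnegative table that satisfies (3.2) with "$\ge$". The second is Baire's theorem [18]: a real-valued pointwise limit of continuous functions on a nonempty complete metric space has a point of continuity.

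*Proof of Lemma 2.3.* (a) Assume that $W(k)<\infty$. Under the greedy policy,

$$W(k)\ge E_k\sum_{n<\tau\wedge m}(g_n-\lambda)+(\inf W)\,P(\tau>m).$$

By (2.2)–(2.3), $E_k\sum_{n<\tau}(g_n+K)<\infty$. In particular $E_k\tau<\infty$, and we may let $m\to\infty$ by dominated convergence.

(c) Conditioning on the first transition gives $Q^*=T_\beta Q^*$. By (a), $\pi$ attains the infimum defining $Q^*$. By (2.2)–(2.3), every policy satisfies

$$c\,C(k)-2KN_B\le Q^*(k)\le E_k\sum_{n<\tau}(g_n+K).$$

The right side is at least $K$, so all the claims follow, with $c_1=(1+2N_B)/c$.

(b) Consider a policy started at $s$ with finite mean cycle cost $G$. By (2.2)–(2.3), its mean cycle length $\ell$ is finite. Repeating it in every cycle gives average cost $G/\ell$, so $G\ge\beta\ell$. Hence $V^*(s)\ge0$.

For the converse we use the occupation measure argument of [4]. Fix $x\in(\beta,K)$, and choose a policy and initial state for which (2.1) is less than $x$. Let $m$ be a pointwise subsequential limit of the expected state-action frequencies, and let $\alpha\le1$ be its mass. Assumption 2.2 gives

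$$\sum_{k,j}m(k)p(k,j)g(k,j)+K(1-\alpha)\le x.$$

Thus $\alpha>0$, and the mean cost under $m/\alpha$ is at most $x$.

By Fatou's lemma, $\sum_am(j,a)\ge\sum_km(k)p(k,j)$. Both sides sum over $j$ to $\alpha$, so equality holds. Hence $m/\alpha$ is invariant for a randomized stationary policy. Since $s$ is accessible from every state, it is the normalized occupation measure of a cycle from $s$.

This policy has $G\le x\ell$. By (2.2)–(2.3) with $\lambda=x$, we get $\ell\le2N_B/c$. Therefore

$$V^*(s)\le G-\beta\ell\le(x-\beta)\,2N_B/c.$$

Letting $x\downarrow\beta$ gives $V^*(s)=0$. The equation $Q^*=T_\beta Q^*$ is then the stated optimality equation. Iterate it under a greedy policy. Since $V^*$ is bounded below, that policy has average cost at most $\beta$ wherever $V^*$ is finite. □

## REFERENCES

[1] J. Abounadi, D. Bertsekas, and V. S. Borkar, *Learning algorithms for Markov decision processes with average cost*, SIAM J. Control Optim., 40 (2001), pp. 681–698.

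[2] S. Adler and V. Subramanian, *Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space*, in Advances in Neural Information Processing Systems 36, 2023.

[3] D. P. Bertsekas, *A new value iteration method for the average cost dynamic programming problem*, SIAM J. Control Optim., 36 (1998), pp. 742–759.

[4] V. S. Borkar, *Topics in Controlled Markov Chains*, Longman, Harlow, UK, 1991.

[5] R. Cavazos-Cadena, *Value iteration in a class of communicating Markov decision chains with the average cost criterion*, SIAM J. Control Optim., 34 (1996), pp. 1848–1873.

[6] Z. Chen, Z. Chen, N. Si, and S. Wang, *Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle*, arXiv:2601.21301, 2026.

[7] R.-R. Chen and S. Meyn, *Value iteration and optimization of multiclass queueing networks*, Queueing Systems, 32 (1999), pp. 65–97.

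[8] P. Erdős, W. Feller, and H. Pollard, *A property of power series with positive coefficients*, Bull. Amer. Math. Soc., 55 (1949), pp. 201–204.

[9] N. Etemadi, *An elementary proof of the strong law of large numbers*, Z. Wahrsch. Verw. Gebiete, 55 (1981), pp. 119–122.

[10] L. Fisher and S. M. Ross, *An example in denumerable decision processes*, Ann. Math. Statist., 39 (1968), pp. 674–675.

[11] S. U. Haque and V. Borkar, *Concentration bounds for SSP Q-learning for average cost MDPs*, arXiv:2206.03328, 2022.

[12] A. Kar, S. Chandak, R. Singh, and S. Bhatnagar, *$O(1/n)$ convergence rate for RVI Q-learning*, arXiv:2611.07676, 2026.

[13] A. D. Kara and S. Yüksel, *Q-learning for continuous state and action MDPs under average cost criteria*, arXiv:2308.07591, 2023.

[14] L. Le Cam and L. Schwartz, *A necessary and sufficient condition for the existence of consistent estimates*, Ann. Math. Statist., 31 (1960), pp. 140–150.

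[15] W.-K. Mak, D. P. Morton, and R. K. Wood, *Monte Carlo bounding techniques for determining solution quality in stochastic programs*, Oper. Res. Lett., 24 (1999), pp. 47–56.

[16] Y. Murthy, I. Grosof, S. T. Maguluri, and R. Srikant, *Performance of NPG in countable state-space average-cost RL*, arXiv:2405.20467, 2024.

[17] V. I. Norkin, G. Ch. Pflug, and A. Ruszczyński, *A branch and bound method for stochastic global optimization*, Math. Programming, 83 (1998), pp. 425–450.

[18] A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

[19] L. I. Sennott, *Stochastic Dynamic Programming and the Control of Queueing Systems*, John Wiley and Sons, New York, 1999.

[20] R. Serfozo, *Convergence of Lebesgue integrals with varying measures*, Sankhyā Ser. A, 44 (1982), pp. 380–402.

[21] D. Shah, Q. Xie, and Z. Xu, *Stable reinforcement learning with unbounded state space*, arXiv:2006.04353, 2020.

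[22] R. E. Strauch, *Negative dynamic programming*, Ann. Math. Statist., 37 (1966), pp. 871–890.

[23] J. N. Tsitsiklis, *Asynchronous stochastic approximation and Q-learning*, Machine Learning, 16 (1994), pp. 185–202.

[24] Y. Wan, A. Naik, and R. S. Sutton, *Learning and planning in average-reward Markov decision processes*, in Proceedings of the 38th International Conference on Machine Learning, 2021.

[25] Y. Wan, H. Yu, and R. S. Sutton, *On convergence of average-reward Q-learning in weakly communicating Markov decision processes*, arXiv:2408.16262, 2024.

[26] C. Watkins and P. Dayan, *Q-learning*, Machine Learning, 8 (1992), pp. 279–292.

[27] H. Yu and I. Heidt, *Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach*, arXiv:2610.10326, 2026.

[28] H. Yu, Y. Wan, and R. S. Sutton, *Asynchronous stochastic approximation with applications to average-reward reinforcement learning*, arXiv:2409.03915, 2024.
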